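\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Stable profit allocation in distribution networks\\
with concave costs: a topological characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noncompeting retailers with price-dependent demand obtain one product from one or more suppliers over an uncapacitated network. Production and shipping costs are concave and nondecreasing, and each coalition chooses its order sizes, suppliers and routes. Allowing retailers at nodes and along lanes, we determine the networks on which the resulting profit game has a nonempty core for all costs and demands. Every block must consist of parallel paths between two poles, and must be supplied through a single node or through its two poles. In particular, a layout is stable for every location of one supplier exactly when it has neither a $K_4$ minor nor a gem minor. For up to two suppliers it must be a cactus, and for up to three or more a tree. On stable networks, suppliers and warehouses can join as players, and some core allocation pays a positive amount to every player with a positive marginal contribution.
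\end{abstract}

\section{Introduction}

Retailers who order together gain from economies of scale. Their alliance lasts only if the joint profit can be divided so that no group earns more by itself, that is, if the core of the corresponding game is nonempty. Guardiola, Meca and Timmer \cite{GMT} prove this for a chain with one supplier, a costless warehouse and noncompeting retailers whose selling prices fall with the quantity sold. Their unit production cost is constant, so the joint problem separates into one problem per retailer once the supplier cooperates. They ask what happens when the unit cost depends on the quantity produced, and when the warehouse is a player.

We take up both questions for concave costs on an arbitrary network. The product can be made at several nodes and shipped along lanes, with economies of scale at every plant and on every lane. A coalition decides how much to sell in each market, where to buy and how to ship. The retailers' problems no longer separate, and the core may be empty. Since costs and demands change much faster than the layout of a distribution system, we ask which layouts guarantee a nonempty core whatever the data.

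Theorem \ref{main} answers this question when retailers may be located anywhere, also along lanes. Call a union of internally disjoint paths between two poles a \emph{bundle}. The guarantee holds if and only if every block of the network is a bundle that receives the product through one node or through its two poles. The obstructions are the complete graph $K_4$ and, in certain positions, a five-vertex graph called the gem. If the suppliers may be placed at any nodes, the answer takes the following form (Corollary \ref{tri}).
\begin{center}
\begin{tabular}{c|l}
suppliers & the core is always nonempty if and only if \\ \hline
one & every block is a bundle \\
at most two & every block is an edge or a cycle \\
at most $m$, where $m\geq 3$ & the layout is a tree
\end{tabular}
\end{center}

Two lines of work are closest to ours. The first has price-dependent demand and quantity discounts. Chen \cite{Chen} proves nonemptiness of the core for inventory centralization games, and Guardiola, Meca and Puerto \cite{GMP} extend the model of \cite{GMT} to several suppliers. These models have random demand or capacities, which ours lacks, but they do not route the product through a general network with economies of scale on its lanes.

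The second line has a network and prescribed demands. The core is nonempty for location games on trees \cite{Kolen,GS} and for economic lot-sizing games \cite{HBH}, also with concave ordering costs and backlogging \cite{CZ}. These are games on a tree or a path with a supplier at every node, and their balancedness is a special case of Theorem \ref{main}. In general networks the core can be empty \cite{Meg,GS}. For pure fixed charges the known obstruction is $K_4$, since the cut relaxation of the Steiner arborescence problem is exact on series-parallel graphs \cite{Goe}. The gem is series-parallel, so the boundary in our model lies elsewhere. Topological characterizations are also known for noncooperative network games \cite{Mil,FG}. We know of none for the games studied here.

The usual route to the core of such games is linear programming duality, following Owen \cite{Owen}. Here the standard relaxation has a gap even on stable networks (Example \ref{gap}). We show instead that, whenever the optimal profit is positive, some retailer is served in every optimal solution. Reducing a min-max statement to such an element is a classical device; see for instance Rizzi's proof of K\"onig's theorem \cite{Riz}. Our exchange lemma is a local form of the lattice argument of Topkis \cite{Top}. The new steps are finding this retailer in a bundle, preserving it when networks are joined, and constructing the gem obstructions.

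Section \ref{pre} fixes terminology. Section \ref{prob} studies the optimization problem of a coalition, and Section \ref{games} the corresponding game. The characterization is proved in Section \ref{core}. Section \ref{oper} adds suppliers and warehouses as players, and Section \ref{concl} lists open questions.

\section{Preliminaries on games and graphs}\label{pre}

A game $(N,v)$ consists of a finite set $N$ and a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. Write $x(S)=\sum_{i\in S}x_i$. The \emph{core} is the set of $x\in\mathbb R^N$ with $x(N)=v(N)$ and $x(S)\geq v(S)$ for all $S\subseteq N$. A game with a nonempty core is \emph{balanced}. A limit of balanced games on $N$ is balanced, since their core allocations have a convergent subsequence. No core allocation gives player $i$ more than its \emph{marginal contribution} $v(N)-v(N\setminus\{i\})$.

Graphs are finite and simple. A \emph{block} is a bridge or a maximal 2-connected subgraph. We use three standard properties of a 2-connected graph \cite{Die}.
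\begin{itemize}
\item Any two vertices lie on a cycle.
\item A vertex outside a cycle is joined to it by two paths that share only that vertex.
\item Every proper subgraph with at least two vertices has an \emph{ear}: a path with distinct ends in the subgraph and no edge or inner vertex in it.
\end{itemize}

A graph $\Gamma$ is a \emph{minor} of $G$ if its vertices can be represented by disjoint connected vertex sets of $G$, the \emph{branch sets}, with an edge of $G$ between the sets of any two adjacent vertices. If both graphs have a root, and the root of $G$ lies in the branch set of the root of $\Gamma$, the minor is \emph{rooted}.

A \emph{bundle} is a union of one or more internally disjoint paths between two distinct vertices, its \emph{poles}. An edge is a bundle, and a cycle is a bundle for any choice of two poles. The \emph{gem} consists of a triangle $1,2,3$, a vertex $4$ adjacent to $1$ and $2$, and a vertex $5$ adjacent to $1$ and $3$.

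\section{Distribution network problems}\label{prob}

A \emph{layout} is a connected graph $H$. Its vertices are called \emph{nodes} and its edges \emph{lanes}. A \emph{network} $G$ is obtained by adding a root $r$ adjacent to a nonempty set $\Sigma$ of \emph{supply nodes}. Its \emph{arcs} are the pairs $(r,s)$ with $s\in\Sigma$, which represent production, and the two directions of every lane.

A \emph{distribution network situation}, or DN-situation, on $G$ has the following data.
\begin{itemize}
\item Each arc $e$ is either unavailable or has a concave nondecreasing cost function $C_e:\mathbb R_+\to\mathbb R_+$ with $C_e(0)=0$. A jump at $0$ is allowed.
\item Each retailer $i$ in a finite set $N$ has a node $z_i$ and a continuous nonincreasing price function $p_i$ on an interval $[0,\bar q_i]$. Retailers may share a node.
\end{itemize}
A coalition $S\subseteq N$ chooses order sizes $q_i\in[0,\bar q_i]$, $i\in S$, and a flow $f$ from $r$ that delivers them. The flow uses available arcs and contains no directed cycle. The optimal profit is
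\begin{equation}\label{value}
v(S)=\max\ \Big\{\sum_{i\in S}p_i(q_i)q_i-\sum_e C_e(f_e)\Big\}.
\end{equation}
The maximum exists because the feasible set is compact and the objective is upper semicontinuous.

It is convenient to work with two-part tariffs. A \emph{profit function} is a piecewise linear, convex, nonincreasing function $\pi:\mathbb R_+\to\mathbb R_+$ that vanishes for large arguments. We put $\pi(\infty)=0$. In a \emph{menu situation}, each retailer has a node $z_i$ and a profit function $\pi_i$. Each arc has a finite, possibly empty, menu of tariffs $(F,\ell)\in\mathbb R_+^2$, with fixed charge $F$ and unit rate $\ell$. Among tariffs with the same rate we keep only the cheapest.

A \emph{design} $D$ closes each arc or opens it with one tariff. We identify $D$ with its vector of rates $(\ell_e)$, where a closed arc has rate $\infty$ and no fixed charge. The \emph{price} $t_D(z)$ is the distance from $r$ to $z$ under these rates, and $D$ \emph{reaches} $z$ if it is finite. If $F(D)$ is the total fixed charge, the optimal profit of $S$ is
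\begin{equation}\label{menu}
v(S)=\max_D\ \Big\{\sum_{i\in S}\pi_i(t_D(z_i))-F(D)\Big\}.
\end{equation}

\begin{lemma}\label{equiv}
DN-situations and menu situations on $G$ generate the same functions $v$. Moreover, problem (\ref{value}) has an optimal solution in which each node receives flow through at most one arc.
\end{lemma}

\begin{proof}
Given a DN-situation, fix an optimal solution $(q^S,f^S)$ for each $S$. Whenever $f^S_e>0$, put on the menu of $e$ the coefficients of a line $F+\ell q$ that lies above $C_e$ and touches it at $f_e^S$. Then $F,\ell\geq0$. Let $\pi_i(t)$ be the maximum of $(p_i(q)-t)q$ over $q=0$ and the quantities $q_i^S$.

The design that selects the lines belonging to $f^S$ has value at least (\ref{value}), as one sees by decomposing $f^S$ into paths. Conversely, given a design, ship the quantities that attain $\pi_i(t_D(z_i))$ along a shortest path arborescence. The profit is at least the value of the design, because the lines lie above the costs. So (\ref{value}) equals (\ref{menu}), and the second assertion follows.

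Given a menu situation, let $C_e(q)=\min(F+\ell q)$ over the menu of $e$ for $q>0$, and make $e$ unavailable if its menu is empty. Write $\pi_i(t)=\sum_j d_j(\theta_j-t)^+$ with $d_j>0$ and $\theta_1>\theta_2>\cdots$. Let retailer $i$ earn $\theta_1$ on each of its first $d_1$ units, $\theta_2$ on each of the next $d_2$, and so on. Its average revenue is a continuous nonincreasing price function, and its best profit at unit cost $t$ is $\pi_i(t)$. The same two comparisons apply.
\end{proof}

Until Section \ref{oper} we use menu situations. A design is \emph{optimal} if it attains $v(N)$, and it \emph{serves} $i$ if $\pi_i(t_D(z_i))>0$. A \emph{plan} is an optimal design whose rate vector is maximal, in the coordinatewise order, among optimal designs.

\begin{lemma}\label{plans}
Plans have the following properties.
\begin{enumerate}
\item[\emph{(P1)}] The open arcs of a plan form an arborescence rooted at $r$.
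\item[\emph{(P2)}] A plan serves a retailer at each of its leaves other than $r$.
\item[\emph{(P3)}] A retailer served by all plans is served by all optimal designs.
\end{enumerate}
\end{lemma}

\begin{proof}
The value does not fall if we close the arcs outside a shortest path arborescence, or the arc into a leaf where nobody is served. This gives (P1) and (P2). For every optimal design there is a plan whose rates, and hence prices, are at least as high. This gives (P3).
\end{proof}

By the arcs of a plan $T$ we mean its open arcs. If $(z,w)$ is one of them, the set consisting of $w$ and its descendants is a \emph{branch of $T$ at $z$}.

\begin{lemma}[Exchange]\label{exch}
Let $T$ and $T'$ be plans with rates $\ell$ and $\ell'$, and let $X$ be a branch of $T$ at $z$. Suppose that $t_{T'}(z)\leq t_T(z)$, and that every arc of $T'$ with head in $X$ is an arc of $T$. Then $\ell'_e\leq\ell_e$ for every arc $e$ of $T$ with head in $X$. In particular, $T'$ reaches all of $X$.
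\end{lemma}

\begin{proof}
Let $A$ be the set of arcs of $T$ with head in $X$. Obtain $D^-$ from $T$ by using the rates $\max\{\ell_e,\ell'_e\}$ on $A$, and $D^+$ from $T'$ by using the rates $\min\{\ell_e,\ell'_e\}$ on $A$. Then $F(D^-)+F(D^+)=F(T)+F(T')$. Outside $X$, the prices of $D^-$ equal those of $T$, and the prices of $D^+$ are at most those of $T'$.

Let $y\in X$, and let $P$ be the path of $T$ from $z$ to $y$. By hypothesis $T'$ can reach $y$ only through $P$. So the prices of $y$ in $T$ and $T'$ are
\[
t=t_T(z)+\sum_{e\in P}\ell_e,\qquad t'=t_{T'}(z)+\sum_{e\in P}\ell'_e .
\]
Its prices in $D^-$ and $D^+$ are at most
\[
s^-=t_T(z)+\sum_{e\in P}\max\{\ell_e,\ell'_e\},\qquad
s^+=t_{T'}(z)+\sum_{e\in P}\min\{\ell_e,\ell'_e\}.
\]
Both $t$ and $t'$ lie in $[s^+,s^-]$, and $s^++s^-=t+t'$. Hence every profit function satisfies $\pi(s^+)+\pi(s^-)\geq\pi(t)+\pi(t')$, by convexity if $t'$ is finite and by monotonicity otherwise.

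The values of $D^-$ and $D^+$ therefore add up to at least $2v(N)$, so $D^-$ is optimal. Maximality of $T$ gives $D^-=T$.
\end{proof}

\begin{corollary}\label{differ}
For any two distinct plans there is a node that both reach, through different entering arcs.
\end{corollary}

\begin{proof}
Otherwise Lemma \ref{exch} applies to all branches at $r$ of either plan, and the two rate vectors coincide.
\end{proof}

\section{Distribution network games}\label{games}

\begin{definition}
The \emph{DN-game} of a DN-situation is the game $(N,v)$ defined by (\ref{value}). A network is \emph{stable} if all DN-games on it are balanced.
\end{definition}

A firm that owns several markets can be paid the sum of their shares, so stability covers such firms too. It also covers cost games with prescribed demands, which arise from sufficiently high constant prices.

\begin{example}\label{k4}
\emph{Let $\Gamma_1$ be the network whose layout is a triangle of three supply nodes $1,2,3$. As a graph it is $K_4$. Each arc $(r,j)$ has the tariff $(2,0)$, the arcs $(1,2),(2,3),(3,1)$ have the tariff $(0,1)$, and the other menus are empty. Each node has one retailer with $\pi(t)=(2-t)^+$. Opening one, two or three suppliers yields $3-2$, $5-4$ and $6-6$, so $v(N)=1$. Each pair of retailers also earns $1$. A core allocation would satisfy $2x(N)\geq3$, so $\Gamma_1$ is not stable.}
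\end{example}

\begin{lemma}\label{minor}
A network that is a rooted minor of a stable network is stable.
\end{lemma}

\begin{proof}
Take a menu situation on the minor. Give the tariff $(0,0)$ to all arcs inside branch sets. Copy each menu to one arc between the corresponding branch sets, and leave the other menus empty. Place each retailer in the branch set of its node. The game is unchanged.
\end{proof}

Call a retailer \emph{essential} if its marginal contribution is positive. By (\ref{menu}), this holds exactly when every optimal design serves it.

\begin{lemma}\label{ess}
Fix a network and its menus, and consider the games generated by all choices of retailers. They are all balanced if and only if each of them with $v(N)>0$ has an essential retailer. In that case, for each game and each retailer $j$, some core allocation gives $j$ its marginal contribution.
\end{lemma}

\begin{proof}
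If $x$ is in the core and $v(N)>0$, then some $x_i$ is positive, and $i$ is essential.

For the converse, let $x\in\mathbb R_+^N$. The profit functions $(\pi_i-x_i)^+$ generate the game
\[
v^x(S)=\max_{R\subseteq S}\{v(R)-x(R)\}.
\]
The set $Y=\{x\in\mathbb R^N_+\mid v^x(N)=v(N)-x(N)\}$ is compact and contains $0$. If $x\in Y$, then raising $x_i$ by $v^x(N)-v^x(N\setminus\{i\})$ keeps it in $Y$. In particular, $Y$ contains a point with $x_j\geq v(N)-v(N\setminus\{j\})$.

Among such points choose one that maximizes $x(N)$. Then $v^x$ has no essential retailer, so $v^x(N)=0$. This says that $x(N)=v(N)$ and $x(R)\geq v(R)$ for all $R$.
\end{proof}

\section{The core of DN-games}\label{core}

Let $B$ be a block of the layout $H$. After deleting the lanes of $B$, each component of $H$ contains exactly one node of $B$. This node is a \emph{gate} of $B$ if its component contains a supply node. Thus the gates are the nodes through which the product can enter $B$.

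A \emph{subdivision} of $G$ is obtained by inserting any number of new nodes, possibly none, on lanes. They are not supply nodes. A gem minor of $G$ is \emph{remote} if $r$ lies in none of the branch sets of $1,2,3$.

\begin{theorem}\label{main}
For a network $G$ with layout $H$, the following are equivalent.
\begin{enumerate}
\item[(i)] Every subdivision of $G$ is stable.
\item[(ii)] $G$ has no $K_4$ minor and no remote gem minor.
\item[(iii)] Every block of $H$ is a bundle with exactly one gate, or a bundle whose gates are its two poles.
\end{enumerate}
If these conditions fail, there is a DN-game with an empty core on $G$ itself or on a subdivision with one new node.
\end{theorem}

We prove it after three lemmas. The first treats a single bundle.

\begin{lemma}\label{bundle}
A network whose layout is a bundle is stable if it has only one supply node, or if its supply nodes are the two poles.
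\end{lemma}

\begin{proof}
The second case follows from the first by Lemma \ref{minor}: join the poles by a new path with one inner node $c$, make $c$ the only supply node, and contract the edge $rc$.

So let $\Sigma=\{c\}$. Since limits of balanced games are balanced, we may assume that all rates are positive. Prices then increase strictly along the arcs of a plan. Let $v(N)>0$. By Lemma \ref{ess} and (P3), it suffices to find a retailer served by all plans.

Let $U$ be the set of nodes reached by all plans. It contains $c$. Choose $z^*\in U$ and a plan $T^*$ so that $\tau=t_{T^*}(z^*)$ is as large as possible. Then
\begin{equation}\label{star}
\text{no node that some plan reaches at a price above $\tau$ belongs to $U$.}
\end{equation}
If $z^*$ is a leaf of $T^*$, then by (P2) a retailer at $z^*$ is served at price $\tau$. Every plan reaches $z^*$ at a price of at most $\tau$ and so serves this retailer. We show that $z^*$ must be a leaf, using the following claim.

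\smallskip\noindent
\emph{Claim. Let $X$ be a branch of a plan $T$ at a node $z$, and suppose that $X$ contains no pole. Then some $y\in X$ is reached by every plan $T'$ that satisfies at least one of the following:}
\begin{enumerate}
\item[(a)] \emph{$T'$ has an arc with head in $X$ that is not an arc of $T$;}
\item[(b)] \emph{$t_{T'}(z)\leq t_T(z)$.}
\end{enumerate}
Indeed, $c\notin X$, so all nodes of $X$ have degree two in $G$. Thus $T$ passes through $X$ along a path $y_1,\dots,y_m$. Put $y=y_m$. In case (a), $T'$ enters some $y_j$ against the direction of this path. If $j<m$, it comes from $y_{j+1}$, and by (P1) it must enter $y_{j+1}$ against the direction of the path too. Continuing in this way, we see that it reaches $y$. If (b) holds and (a) does not, Lemma \ref{exch} applies. This proves the claim.

\smallskip
Suppose that $T^*$ has a branch at $z^*$. All plans satisfy (b) for it, so by the claim and (\ref{star}) it contains a pole. Choose a pole $a$ and a plan $T$ reaching it so that $t_T(a)$ is as large as possible. Then $t_T(a)>\tau$. Hence $a$ and its descendants in $T$ lie outside $U$, and in particular $a\neq c$. By maximality, the other pole is not a descendant of $a$ in $T$.

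Let $T_a$ be a plan that does not reach $a$, and let $T'$ be any other plan. By Corollary \ref{differ}, $T'$ and $T_a$ reach some node by different paths. Since $G-a$ is a tree, the path of $T'$ passes through $a$. This has two consequences. First, every plan other than $T_a$ reaches $a$, at a price of at most $t_T(a)$. Second, taking $T'=T$, some branch $X$ of $T$ at $a$ contains a node reached by $T_a$.

This branch contains no pole. The plan $T_a$ enters it by an arc whose tail is outside $X\cup\{a\}$, so $T_a$ satisfies (a). All other plans satisfy (b). By the claim $X$ meets $U$, contradicting (\ref{star}).
\end{proof}

Next we join networks. Suppose that $H$ is the union of connected subgraphs $H_1$ and $H_2$ that share only a node $b$. Let $G_j$ consist of $H_j$, the root, and the edges from $r$ to $H_j$. If $rb$ is an edge, assign it to one side only. Let $G_j^+$ be $G_j$ with the edge $rb$ added if it is absent.

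\begin{lemma}\label{glue}
The network $G$ is stable in each of the following cases.
\begin{enumerate}
\item[(i)] $G_1^+$ and $G_2^+$ are stable.
\item[(ii)] $G_2$ has no edge at $r$, and $G_1$ and $G_2^+$ are stable.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a menu situation on $G$ with $\omega=v(N)>0$. By Lemma \ref{ess} it suffices to find an essential retailer. Assign each retailer at $b$ to one side.

A design is a pair $(D_1,D_2)$ of designs on $G_1$ and $G_2$. Let $s(D_j)$ be the price of $b$ under $D_j$ alone. Let $\varphi_j(D_j,t)$ be the value of $D_j$ for the retailers of side $j$ when an extra arc $(r,b)$ with tariff $(0,t)$ is open. The value of the pair is
\begin{equation}\label{split}
\varphi_1(D_1,s(D_2))+\varphi_2(D_2,s(D_1)).
\end{equation}
Each retailer contributes to $\varphi_j(D_j,t)$ a term of the form
\[
\pi(\min\{\alpha,t+\beta\})=\max\{\pi(\alpha),\pi(t+\beta)\}.
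\]
So $\varphi_j(D_j,\cdot)$ and $\Phi_j=\max_{D_j}\varphi_j(D_j,\cdot)$ are piecewise linear, convex, nonincreasing and eventually constant. Also, $\varphi_j(D_j,t)=\varphi_j(D_j,\infty)$ for $t\geq s(D_j)$.

\smallskip
$(i)$ By (\ref{split}), the sum $\Phi_1+\Phi_2$ is at least $\omega$ at $0$ and at most $\omega$ at $\infty$. So it equals $\omega$ at some finite $t^*$. Number the sides so that $\varepsilon=\Phi_1(t^*)>0$.

We build a situation on $G_1^+$. Keep the data of side 1, and add an auxiliary retailer at $b$ with the profit function
\[
\pi_*(t)=(\Phi_2(t)-\Phi_2(t^*))^+=(\Phi_2(t)-\omega+\varepsilon)^+ .
\]
For $t=t^*$, and for every finite $t$ of the form $s(D_2)$ with $\Phi_1(t)+\Phi_2(t)\geq\omega$, offer on $(r,b)$ a new tariff with rate $t$ and fixed charge
\[
F_t=\Phi_1(t)+\pi_*(t)-\varepsilon\geq0 .
\]
Note that $F_{t^*}=0$. We may regard the new tariffs as belonging to a parallel arc, since of two open parallel arcs one can be closed without changing any price.

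We claim that the new optimum is $\varepsilon$. Together with a new tariff of rate $t<s(D_1)$, a design $D_1$ has value
\[
\varphi_1(D_1,t)+\pi_*(t)-F_t\leq\varepsilon .
\]
A new tariff of rate $t\geq s(D_1)$ is useless. Without a new tariff, $D_1$ has value
\[
\max\{\varphi_1(D_1,\infty),\ \varphi_1(D_1,\infty)+\Phi_2(s(D_1))-\omega+\varepsilon\}.
\]
The first term is at most $\Phi_1(t^*)=\varepsilon$, and the second is at most $\varepsilon$ by (\ref{split}). On the other hand, the retailers of side 1 earn $\varepsilon$ by themselves with the tariff $(0,t^*)$. This proves the claim, and shows that the auxiliary retailer is not essential. Since $G_1^+$ is stable, some retailer $i$ of side 1 is essential in the new situation.

Now let $(D_1,D_2)$ be optimal on $G$. If $s(D_1)\leq s(D_2)$, then
\[
\omega\leq\varphi_1(D_1,\infty)+\Phi_2(s(D_1)),
\]
so $D_1$ is optimal in the new situation. If $t=s(D_2)<s(D_1)$, then
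\[
\omega=\varphi_1(D_1,t)+\varphi_2(D_2,\infty)\leq\Phi_1(t)+\Phi_2(t),
\]
so the tariff of rate $t$ is on offer. Moreover $\varphi_1(D_1,t)=\Phi_1(t)$, for otherwise replacing $D_1$ would raise (\ref{split}) above $\omega$. Hence $D_1$ with this tariff is optimal in the new situation.

In both cases we have an optimal design of the new situation with the same prices on $H_1$ as $(D_1,D_2)$. So $(D_1,D_2)$ serves $i$, and $i$ is essential on $G$.

\smallskip
$(ii)$ Here $s(D_2)=\infty$ and $\Phi_2(\infty)=0$, so $\Phi_2$ is a profit function. Replace side 2 by one retailer at $b$ with this function. The resulting situation on $G_1$ has optimum $\omega$. If $(D_1,D_2)$ is optimal on $G$, then $D_1$ is optimal on $G_1$ and $D_2$ attains $\Phi_2(s(D_1))$.

Since $G_1$ is stable, there is an essential retailer. If it is an original retailer, it is essential on $G$. Otherwise $\Phi_2(t)>0$ for each of the finitely many prices $t$ that $b$ has in optimal designs on $G$. Let $\varepsilon$ be the least of these values $\Phi_2(t)$. On $G_2^+$, keep the data of side 2 and give $(r,b)$ the tariffs $(\Phi_2(t)-\varepsilon,t)$ for these prices. The optimum there is $\varepsilon>0$, and every optimal design on $G$ induces an optimal design with the same prices on $H_2$. An essential retailer on $G_2^+$ is therefore essential on $G$.
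\end{proof}

Besides $\Gamma_1$ we need three unstable networks.
\begin{itemize}
\item $\Gamma_2$ is the gem with vertex $4$ as the root. Its nodes are $1,2,3,5$, and $\Sigma=\{1,2\}$.
\item $\Gamma_3$ has the gem as its layout, and $\Sigma=\{1\}$.
\item $\Gamma_4$ has as its layout the gem with a node $6$ inserted between $2$ and $3$, and $\Sigma=\{2\}$.
\end{itemize}

\begin{lemma}\label{gems}
None of $\Gamma_2,\Gamma_3,\Gamma_4$ is stable.
\end{lemma}

\begin{proof}
Let $L$ be large. A \emph{switch} is the tariff $(1,0)$, and has grade $0$. A \emph{free tariff of grade} $g\geq1$ is $(0,L^g)$. The retailer $[z,k]$ is located at $z$ and has $\pi(t)=(1-t/L^{k+1})^+$. If some open path from $r$ to $z$ uses only grades at most $k$, its profit tends to $1$ as $L\to\infty$. Otherwise its profit is $0$. It suffices to show that the limit game is not balanced.

Write $yz$ for the arc $(y,z)$. The menus contain only the following tariffs.
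\[
\begin{array}{c|l|l|l|l}
 & \text{switches} & \text{grade }1 & \text{grade }2 & \text{grade }3\\ \hline
\Gamma_2 & r1,\ r2,\ 13,\ 15 & 21,\ 35 & r1 & 23\\
\Gamma_3 & r1,\ 12,\ 13,\ 14,\ 15 & r1,\ 24,\ 35 & 23 & \\
\Gamma_4 & r2,\ 21,\ 24,\ 26,\ 13,\ 15 & r2,\ 14 & 21,\ 35,\ 36 &
\end{array}
\]
We may assume that each free tariff is used unless a switch on the same arc is bought. The next table lists the retailers, each with the condition on the switches bought under which it earns $1$ in the limit.
\[
\begin{array}{cl|cl|cl}
\multicolumn{2}{c|}{\Gamma_2}&\multicolumn{2}{c|}{\Gamma_3}&\multicolumn{2}{c}{\Gamma_4}\\ \hline
{[5,0]} & r1\text{ and }15 & [4,0] & r1\text{ and }14 & [4,0] & r2\text{ and }24\\
{[5,2]} & 15\text{ or }13 & [4,1] & 14\text{ or }12 & [4,1] & 24\text{ or }21\\
{[3,3]} & 13\text{ or }r2 & [3,2] & 12\text{ or }13 & [5,1] & 21\text{ and }15\\
{[1,1]} & r2\text{ or }r1 & [5,1] & 13\text{ or }15 & [5,2] & 15\text{ or }13\\
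 & & [5,0] & 15\text{ and }r1 & [6,2] & 13\text{ or }26\\
 & & & & [6,0] & 26\text{ and }r2
\end{array}
\]
In each column the switches are the vertices of a cycle whose edges are the retailers, and exactly three edges are of type ``or''.

Let $\alpha,\beta\in\{0,1\}$ indicate whether the two switches of a retailer are bought. It earns at most $(\alpha+\beta)/2$ if its type is ``and'', and at most $(\alpha+\beta+1)/2$ if its type is ``or''. So $k$ switches yield total earnings of at most $k+3/2$, and hence at most $k+1$. Thus $v(N)\leq1$.

Deleting the three ``or'' edges cuts the cycle into three segments. The $k$ switches of a segment satisfy the $k+1$ retailers incident to it, so these retailers form a coalition of value at least $1$. Each retailer belongs to at most two of the three coalitions. A core allocation is nonnegative, so it would satisfy $2x(N)\geq3$, which is impossible.
\end{proof}

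\begin{proof}[Proof of Theorem \ref{main}]
$(iii)\Rightarrow(i)$. Subdividing a lane preserves (iii), so it suffices to show that $G$ is stable. We use induction on the number of nodes. If $H$ is one block, its gates are the supply nodes and Lemma \ref{bundle} applies. The network with one node is a rooted minor of such a network.

Otherwise split $H$ at a cut node $b$ into smaller connected graphs $H_1$ and $H_2$. If both $G_1$ and $G_2$ have an edge at $r$, every block of $H_j$ has the same gates in $G_j^+$ as in $G$. Induction and Lemma \ref{glue}$(i)$ apply. If, say, $G_2$ has no edge at $r$, the blocks keep their gates in $G_1$ and in $G_2^+$. Induction and Lemma \ref{glue}$(ii)$ apply.

\smallskip
$(i)\Rightarrow(ii)$. If $G$ has a $K_4$ minor, connectivity allows us to put $r$ in a branch set, so $\Gamma_1$ is a rooted minor.

Suppose that $G$ has a remote gem minor. Take a shortest path, possibly trivial, from $r$ to the union of the branch sets. If it ends in the set of $4$ or $5$, adding it to that set gives $\Gamma_2$ as a rooted minor. Otherwise use the path without its last vertex as the branch set of the root. If the path ends in the set of $1$, we obtain $\Gamma_3$. If it ends in the set of $2$ or $3$, we obtain $\Gamma_4$ after inserting one node on a lane between these two sets.

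In each case Example \ref{k4} and Lemmas \ref{minor} and \ref{gems} give an empty core. This also proves the last sentence of the theorem.

\smallskip
$(ii)\Rightarrow(iii)$. Bridges satisfy (iii), so let $B$ be a 2-connected block. Contracting the components used to define the gates, we may assume that $H=B$ and that $\Sigma$ is the set of gates.

Suppose there are three gates. Take a cycle through two of them. If the third is not on it, join it to the cycle by two paths with distinct ends. If these ends are the first two gates, there is a cycle through all three. Otherwise contract a path that ends elsewhere. In every case we get a cycle with three neighbours of $r$, and so a $K_4$ minor. Hence there are at most two gates.

If there are two, call them $a$ and $b$, and let $\Theta\subseteq B$ be a bundle with these poles and as many paths as possible. It has at least two paths, and we count $a,r,b$ as a further path outside $\Theta$. If there is one gate, we may assume that $B$ is not a cycle. A cycle with an ear is a bundle with three paths. Let $a,b$ be its poles, and again choose $\Theta\subseteq B$ with these poles and as many paths as possible. In both cases we have at least three internally disjoint paths from $a$ to $b$.

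It remains to show that $\Theta=B$. If not, $\Theta$ has an ear $Q$ in $B$, with ends $y$ and $z$. By maximality $\{y,z\}\neq\{a,b\}$. If $y$ and $z$ are inner nodes of different paths, these two paths, a third path and $Q$ give a $K_4$ minor.

So $y$ and $z$ lie on one path $P$ of $\Theta$. By symmetry their order is $a,y,z,b$, with $z\neq b$ and possibly $y=a$. Since $B$ is simple, $Q$ or the segment of $P$ from $y$ to $z$ has an inner node. Interchanging them if necessary, assume that $Q$ has one. Choose two other paths $P'$ and $P''$ from $a$ to $b$ such that $P'$ avoids $r$ and $P''$ has an inner vertex. Take the following branch sets:
\begin{itemize}
\item for $1$, the part of $P$ from $a$ to $y$;
\item for $2$, the part of $P$ after $y$, up to and including $z$;
\item for $3$, the rest of $P$ and the inner nodes of $P'$;
\item for $4$ and $5$, the inner vertices of $Q$ and of $P''$ respectively.
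\end{itemize}
They form a remote gem minor, a contradiction.
\end{proof}

If the guarantee must hold wherever the suppliers are located, subdivisions are not needed.

\begin{corollary}\label{tri}
Let $H$ be a layout and $m\geq1$. All networks with layout $H$ and at most $m$ supply nodes are stable if and only if
\begin{itemize}
\item for $m=1$, every block is a bundle, or equivalently, $H$ has neither a $K_4$ minor nor a gem minor;
\item for $m=2$, $H$ is a cactus, that is, every block is an edge or a cycle;
\item for $m\geq3$, $H$ is a tree.
\end{itemize}
\end{corollary}

\begin{proof}
A block has at most $m$ gates, so the conditions on the blocks are sufficient by Theorem \ref{main}.

Let $m=1$. If a block is not a bundle, the one-gate case of the preceding proof finds a $K_4$ minor or a gem minor inside $H$. Given such a minor, place the supplier in a branch set of $K_4$, or in the branch set of vertex $1$ of the gem. Then $\Gamma_1$ or $\Gamma_3$ is a rooted minor. This proves both equivalences.

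If $H$ is not a cactus, it contains a bundle with three paths. Two of them have inner nodes, and placing a supplier inside each gives a $K_4$ minor. Finally, three suppliers on a cycle give a $K_4$ minor.
\end{proof}

The next example shows that Theorem \ref{main} does not come from exactness of the usual multicommodity relaxation. In that relaxation one may buy a fraction $\lambda$ of a tariff, and each retailer may then send up to the fraction $\lambda$ of its maximal order through it.

\begin{example}\label{gap}
\emph{The triangle $1,2,3$ with $\Sigma=\{1,2\}$ is stable. Give $r1$ and $23$ the tariff $(2,0)$, give $r2$ and $13$ the tariff $(0,1)$, and give $12$ the tariff $(0,0)$. Two retailers at node $3$ can each sell one unit, at prices $4$ and $1$. Paying one fixed charge yields $3-2$ and paying both yields $5-4$, so $v(N)=1$. In the relaxation, pay half of each fixed charge. The first retailer sends half a unit along each of $r,1,3$ and $r,2,3$, and the second sends half a unit along $r,1,2,3$. The value is $3+\frac12-2>v(N)$.}
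\end{example}

\section{An allocation for suppliers and warehouses}\label{oper}

As in \cite{GMT}, we now let the upstream firms take part. Add to a DN-situation a finite set $M$ of \emph{operators}. Operator $k$ owns a set $A_k$ of available arcs with a common head, and these sets are disjoint. For instance, a supplier owns its production arc and a warehouse owns the lanes directed into it. Outsiders pay a bill $W_e(q)$ for sending $q$ units through an owned arc. We assume only that $W_e$ is lower semicontinuous, that $W_e(0)=0$, and that $W_e(q)>C_e(q)$ for $q>0$.

For $S\subseteq N$ and $K\subseteq M$, define $\bar v(S\cup K)$ by (\ref{value}), with $W_e$ in place of $C_e$ on the arcs of operators outside $K$. Then
\begin{equation}\label{dom}
0\leq\bar v(S\cup K)\leq\bar v(S\cup M)=v(S).
\end{equation}
The chain of \cite{GMT} has one node, with $C(q)=cq$ and $W(q)=w(q)q$. That paper also requires nonnegative retail margins, which can only lower the values of coalitions without the supplier.

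One aim in \cite{GMT} is a core allocation that does not leave the supplier with nothing. On a stable network, all players that the core could possibly reward can be rewarded at once.

\begin{theorem}\label{pay}
If the network is stable, the game $(N\cup M,\bar v)$ has a core allocation that is positive exactly for the players with a positive marginal contribution.
\end{theorem}

\begin{proof}
By (\ref{dom}), a core allocation of $v$, extended by zeros on $M$, lies in the core of $\bar v$. This core is convex, and each payoff in it lies between zero and the player's marginal contribution. By averaging, it suffices to find a positive core payoff for each player with a positive marginal contribution separately. For retailers, Lemma \ref{ess} provides it.

Let $k$ be an operator with marginal contribution $\Delta>0$. Fix an optimal solution for each coalition without $k$. Choose $\varepsilon\in(0,\Delta]$ such that $\varepsilon\leq W_e(f_e)-C_e(f_e)$ whenever $e\in A_k$ carries a flow $f_e>0$ in one of these solutions. Let $v_\varepsilon$ be the DN-game obtained by adding a fixed charge $\varepsilon$ to $C_e$ for every $e\in A_k$. The choice of $\varepsilon$ gives
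\[
\bar v(S\cup K)\leq v_\varepsilon(S)\qquad\text{if }k\notin K .
\]
By Lemma \ref{equiv}, some solution attaining $v(S)$ uses at most one arc of $A_k$. Hence, for all $K$,
\[
\bar v(S\cup K)\leq v(S)\leq v_\varepsilon(S)+\varepsilon .
\]
A solution for $N$ that uses $A_k$ pays the new charge, and one that avoids $A_k$ earns at most $v(N)-\Delta$. So $v_\varepsilon(N)=v(N)-\varepsilon$.

By stability $v_\varepsilon$ has a core allocation. Give it to the retailers, give $\varepsilon$ to $k$, and give zero to the other operators. The relations above show that this allocation is in the core of $\bar v$.
\end{proof}

The operators do not restore the guarantee on an unstable network. Take a DN-game with an empty core and let $W_e(q)=C_e(q)+\delta q$. As $\delta\to0$, the game $\bar v$ tends to $v$ with null players added. So its core is empty for small $\delta>0$.

\section{Concluding remarks}\label{concl}

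For one product, concave costs, no capacities and independent price-dependent markets, the blocks of a network and their gates decide whether cooperation is stable for all data and all retailer locations. Any number of parallel routes is harmless with one supplier, while a second or third supplier can destroy the guarantee. On stable networks, upstream firms with arbitrary markups can be included, and paid whenever they add value.

Several questions remain.
\begin{enumerate}
\item[(1)] The network $\Gamma_4$ uses an inserted node. We have not decided whether it remains unstable without that node, which is why Theorem \ref{main} is stated for subdivisions.
\item[(2)] Our proof gives existence. Can a core allocation of a menu situation on a stable network be computed in polynomial time?
\item[(3)] Which networks remain stable under capacities or random demand?
\end{enumerate}

\end{document}
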